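# RECURSIVE ESTIMATION WITH A GAIN THAT REMEMBERS THE INPUTS

Claude

*Autonomous unpublished manuscript*

A noise-free linear system with $n$ parameters is identified by stochastic approximation from independent, identically distributed gaussian inputs. The scalar gain may depend on the present and past inputs, but not on the outputs. In the worst case over input covariances with eigenvalue spread at most $\chi$, the best time constant of mean square convergence is shown to be of order $n\min\{n,\chi\}$. One gain rule, depending only on $n$, achieves an asymptotic time constant $O(n^2)$ for every nonsingular covariance.

## 1. INTRODUCTION

Markl [1] regarded the gain of a recursive estimator as a control variable. For white gaussian inputs he found the optimal gain sequences of the simple and the normalized stochastic approximation (SSA and NSA, also called LMS and NLMS). Related schedules were later obtained in [2, 3]. For a noise-free system his conclusions are that the optimal gain is constant and that NSA is faster than SSA.

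NSA is just SSA with a gain that looks at the current input. It is therefore natural to ask what a gain can do if it looks at *all inputs received so far*. Such a gain will be called input-driven. The estimator remains linear in the outputs and still moves along the current input, and the same gains must serve for every unknown system. For white inputs the additional freedom is useless. We study inputs whose covariance has eigenvalue spread (condition number) up to $\chi$.

The known time constants, i.e. numbers of steps per reduction of the mean square error by a fixed factor, grow with $\chi$. A constant gain gives $O(n\chi)$, as in [4]. Momentum gives $O(n\sqrt\chi)$ for gaussian inputs [5]. The closest result on gains is that of Kelner et al. [6]. For a spectrum contained in a fixed number of bands with spreads $\chi_i$, interleaved long and short minibatch steps need $n\prod_i\chi_i^2$ samples, times logarithmic factors whose power grows with the number of bands. Recursive least squares does not suffer from the spread, but it changes the direction of the correction. Scalar control along a random direction is studied in [7], where the controller steers one observed state vector. Our controller has to steer all possible error vectors at once.

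Let $T$ be the least number of steps in which an input-driven gain reduces every initial error by the factor $\varepsilon\le 1/2$ in mean square, for a noise-free system and all i.i.d. centred gaussian inputs with spread at most $\chi$. We prove that, for $n\ge2$ and with absolute constants,

$$c\,n\min\{n,\chi\}\log\frac1\varepsilon\ \le\ T\ \le\ C\,n\min\Big\{n\log\frac\chi\varepsilon,\ \chi\log\frac1\varepsilon\Big\}. \tag{1.1}$$

The two sides have the same order if $\chi\le n$ or $\varepsilon\le1/\chi$. Thus, as long as the spread is below the dimension, no input-driven gain improves the worst case of the constant gain by more than a constant factor. Beyond this point the time constant stops growing. The upper bound requires neither clustering of the spectrum nor knowledge of the covariance.

Two standard devices enter the proofs. The sign of a small step is chosen so as to decrease a potential, as in balancing games [8], and matrix products are estimated through exterior powers [9]. The control uses negative gains, which have also proved useful in minimax problems [10].

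Sections 2 and 3 describe the model and the controls. The lower bound is proved in Section 4, and the control giving the upper bound is constructed in Section 5. Section 6 treats other input distributions, noise, and inputs known in advance.

## 2. THE IDENTIFICATION MODEL

We use the following notation:

- $z_t$: input vector of dimension $n\ge2$
- $y_t$: scalar output
- $b$, $\hat b_t$: unknown parameter vector and its estimate
- $d_t=b-\hat b_t$: estimation error
- $\varkappa_t$: scalar gain
- $|\cdot|$, $\|\cdot\|$: Euclidean norm and operator norm
- $c$, $C$: positive absolute constants, which may change from line to line

The *spread* of a positive definite matrix is the ratio of its largest and smallest eigenvalues. Symbols introduced inside a proof are local to it.

The system and the estimator are

$$y_t=z_t^{\mathrm T}b,\qquad \hat b_t=\hat b_{t-1}+\varkappa_t\,\frac{y_t-z_t^{\mathrm T}\hat b_{t-1}}{z_t^{\mathrm T}z_t}\,z_t. \tag{2.1}$$

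Unless stated otherwise, the inputs are independent with distribution $N(0,H)$, where $H$ is positive definite. Two facts about gaussian variables will be needed.

**Lemma 2.1.** Let $g\sim N(0,\Sigma)$ with $\frac12I\preceq\Sigma\preceq2I$, and let $\theta=g/|g|$. Then, with $\mu=1/7$,

$$\mathsf E\{\theta\theta^{\mathrm T}\}\preceq\frac1{\mu n}I,\qquad \mathsf E|\theta^{\mathrm T}B\theta|\ge\frac\mu n\|B\|\quad\text{for all symmetric }B. \tag{2.2}$$

**Proof.** Write $g=\Sigma^{1/2}g_0$ and $\theta_0=g_0/|g_0|$, so that $\theta=\Sigma^{1/2}\theta_0/|\Sigma^{1/2}\theta_0|$. Since $\mathsf E\{\theta_0\theta_0^{\mathrm T}\}=I/n$, we have $\mathsf E\{\theta\theta^{\mathrm T}\}\preceq2\Sigma/n\preceq4I/n$.

Put $B_0=\Sigma^{1/2}B\Sigma^{1/2}$. Then $\|B_0\|\ge\|B\|/2$, and the independence of $|g_0|$ and $\theta_0$ gives

$$\mathsf E|\theta^{\mathrm T}B\theta|\ge\tfrac12\mathsf E|\theta_0^{\mathrm T}B_0\theta_0|=\tfrac1{2n}\mathsf E|g_0^{\mathrm T}B_0g_0|.$$

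In an eigenbasis, $g_0^{\mathrm T}B_0g_0=\pm\|B_0\|\gamma^2+Y$, where $\gamma$ is standard normal and independent of $Y$. Replacing $\gamma$ by an independent copy $\gamma'$ and subtracting, we obtain

$$2\,\mathsf E|g_0^{\mathrm T}B_0g_0|\ge\|B_0\|\,\mathsf E|\gamma^2-\gamma'^2|=\tfrac4\pi\|B_0\|.$$

Hence $\mathsf E|\theta^{\mathrm T}B\theta|\ge\|B\|/(2\pi n)$. □

**Lemma 2.2.** Let $\gamma_1,\dots,\gamma_k$ be independent standard normal variables. Let $r_i\in[0,1]$ have an integer sum $j\ge3$. Then $Z=\sum r_i\gamma_i^2$ and $\Gamma=\sum\gamma_i^2$ satisfy

$$\mathsf E\{\Gamma^2/Z\}\le k^2/(j-2). \tag{2.3}$$

**Proof.** The left side is convex in $(r_i)$, and the admissible vectors form a polytope whose vertices have entries 0 and 1. At a vertex, $Z$ and $\Gamma-Z$ are independent chi-square variables with $j$ and $k-j$ degrees of freedom. Since $\mathsf E\{1/Z\}=1/(j-2)$, the mean value there is

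$$j+2(k-j)+\frac{(k-j)(k-j+2)}{j-2}=\frac{k(k-2)}{j-2}.\qquad\square$$

## 3. INPUT-DRIVEN CONTROL OF THE ESTIMATION PROCESS

A control $\{\varkappa_t\}$ is *input-driven* if each $\varkappa_t$ is a real measurable function of $z_1,\dots,z_t$. The factor $z_t^{\mathrm T}z_t$ can be absorbed into the gain, so this class contains both SSA and NSA with arbitrary gain schedules. The outputs are withheld because $n$ of them would reveal $b$ to the controller.

From (2.1) we have $d_t=D_td_0$, where

$$D_0=I,\qquad D_t=\Big(I-\varkappa_t\frac{z_tz_t^{\mathrm T}}{z_t^{\mathrm T}z_t}\Big)D_{t-1}. \tag{3.1}$$

The matrix $D_t$ does not depend on $d_0$ and can be computed by the controller. We measure the accuracy by

$$S_t=\sup_{|d_0|=1}\mathsf E|D_td_0|^2\le\mathsf E\|D_t\|^2. \tag{3.2}$$

Let $T(n,\chi,\varepsilon)$ be the least $t$ for which a single input-driven control gives $S_t\le\varepsilon$ for all $H$ with spread at most $\chi$.

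The following standard bounds (cf. [1, 3, 4]) serve for comparison.

**Lemma 3.1.** If $H$ has spread at most $\chi$, the constant control $\varkappa_t\equiv1$ gives $S_t\le(1-1/(n\chi))^t$. If $H=I$, every input-driven control gives $S_t\ge(1-1/n)^t$.

**Proof.** We have

$$|d_t|^2=|d_{t-1}|^2-\varkappa_t(2-\varkappa_t)\,(z_t^{\mathrm T}d_{t-1})^2/|z_t|^2.$$

Here $\varkappa(2-\varkappa)\le1$, with equality for $\varkappa=1$. The matrix $\mathsf E\{zz^{\mathrm T}/|z|^2\}$ is at least $H/(n\|H\|)$, and it equals $I/n$ for $H=I$. Both assertions follow by conditioning on the past. □

## 4. A LOWER BOUND FOR ALL INPUT-DRIVEN CONTROLS

A controller can concentrate on any one error vector, so we follow about $n/4$ of them together and estimate one component of their exterior product.

**Theorem 4.1.** Let $n\ge16$, $\chi\ge2$ and $k=\lfloor n/4\rfloor$. Let $H$ have eigenvalue 1 on a subspace $\mathcal U$ of dimension $\lfloor n/2\rfloor$ and eigenvalue $1/\chi$ on $\mathcal W=\mathcal U^\perp$. Then every input-driven control, even one designed for this $H$, satisfies

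$$S_t\ge\exp\Big[-\frac{4t}{k-2}\Big(\frac1\chi+\frac1k\Big)\Big],\qquad t=0,1,2,\dots \tag{4.1}$$

**Proof.** Put $\delta=1/\chi$ and $j=\lceil\delta k\rceil+2$, so that $3\le j\le k$. For an element $\omega$ of an exterior power of $\mathbb R^n$, let $[\omega]_l$ be its orthogonal projection on the span of the products with exactly $l$ factors in $\mathcal U$ and all other factors in $\mathcal W$.

*1) Reduction to one step.* Choose orthonormal vectors $v_1,\dots,v_k$, of which $j$ lie in $\mathcal U$ and the rest in $\mathcal W$. Put

$$X_t=H^{-1/2}D_tH^{1/2},\qquad\omega_t=X_tv_1\wedge\dots\wedge X_tv_k.$$

The $k$-th exterior power of $H^{1/2}$ acts as a scalar on the range of each projection $[\cdot]_l$. Hence $[\omega_t]_j=[D_tv_1\wedge\dots\wedge D_tv_k]_j$. Hadamard's inequality and the inequality of arithmetic and geometric means give

$$S_t\ge\frac1k\sum_i\mathsf E|D_tv_i|^2\ge\mathsf E\big|[\omega_t]_j\big|^{2/k},\qquad\big|[\omega_0]_j\big|=1. \tag{4.2}$$

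A step multiplies $X_{t-1}$ from the left by $I-\lambda gg^{\mathrm T}H$. Here $g=H^{-1/2}z_t$ is standard normal and independent of the past, and the real number $\lambda$ is chosen by the controller. Let $\omega$ be a fixed product of $k$ vectors with $N=|[\omega]_j|^2>0$. Denote its image under this step by $\omega(\lambda)$, and define $R\ge0$ by

$$\inf_\lambda\big|[\omega(\lambda)]_j\big|^2=\frac N{1+R}.$$

We shall prove

$$\mathsf ER\le\frac{4(1+\delta k)}{k-2}. \tag{4.3}$$

Applied conditionally at each step, this gives $|[\omega_t]_j|^2\ge\exp(-R_1-\dots-R_t)$ almost surely, where each $R_i$ obeys (4.3). Then (4.1) follows from (4.2) and Jensen's inequality.

*2) Geometry of one step.* By scaling, let $\omega=u_1\wedge\dots\wedge u_k$ with orthonormal $u_i$. Choose the $u_i$ to diagonalize, on their span, the quadratic form of the projection on $\mathcal U$. Then

$$u_i=\alpha_if_i+\beta_iw_i,\qquad\alpha_i^2+\beta_i^2=1,$$

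with orthonormal $f_i\in\mathcal U$ and orthonormal $w_i\in\mathcal W$. Vectors with a zero coefficient are chosen so as to complete these orthonormal systems. Decompose

$$g=\sum_i(\xi_if_i+\zeta_iw_i)+g_U+g_W.$$

The remainders $g_U$, $g_W$ are standard normal in subspaces of $\mathcal U$, $\mathcal W$ of dimension at least $k$, and all the components are independent.

Let $\omega^i$ be the product of the $u_l$ with $l\ne i$, with the sign for which $\omega=u_i\wedge\omega^i$. Since $g\wedge g=0$,

$$\omega(\lambda)=\omega-\lambda\nu,\qquad\nu=g\wedge\sum_i\varphi_i\omega^i,\qquad\varphi_i=g^{\mathrm T}Hu_i=\alpha_i\xi_i+\delta\beta_i\zeta_i.$$

Put $p_i=|[\omega^i]_{j-1}|^2/N$, $p_i'=|[\omega^i]_j|^2/N$ and $r_i=\alpha_i^2p_i$. We have

$$[\omega]_j=\alpha_if_i\wedge[\omega^i]_{j-1}+\beta_iw_i\wedge[\omega^i]_j. \tag{4.4}$$

Expand $[\omega]_j$ in the orthonormal monomials formed from the $f_l$ and $w_l$. By (4.4), $r_i$ is the fraction of $N$ carried by the monomials containing $f_i$. Every monomial contains exactly $j$ of the $f_l$. Therefore

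$$0\le r_i\le1,\qquad\beta_i^2p_i'=1-r_i,\qquad\sum_ir_i=j. \tag{4.5}$$

The product $\omega^i$ contains neither $f_i$ nor $w_i$. So (4.4) also gives $\langle[\omega]_j,[\nu]_j\rangle=NA$, where

$$A=\sum_i\varphi_i(\alpha_ip_i\xi_i+\beta_ip_i'\zeta_i).$$

The part of $[\nu]_j$ containing the remainders is

$$g_U\wedge\sum_i\varphi_i[\omega^i]_{j-1}+g_W\wedge\sum_i\varphi_i[\omega^i]_j.$$

It is orthogonal to $[\omega]_j$ and to the rest of $[\nu]_j$. Different $\omega^i$ have no monomial in common, so its squared norm is $NM$, where

$$M=|g_U|^2\sum_ip_i\varphi_i^2+|g_W|^2\sum_ip_i'\varphi_i^2>0\quad\text{almost surely}.$$

Consequently, for all $\lambda$,

$$\big|[\omega(\lambda)]_j\big|^2\ge N\big((1-\lambda A)^2+\lambda^2M\big)\ge\frac N{1+A^2/M},$$

which means that $R\le A^2/M$.

*3) The mean value.* Put $M_0=\sum(p_i+p_i')\varphi_i^2$. The ratio $M/M_0$ is a convex combination of $|g_U|^2$ and $|g_W|^2$. Convexity of the reciprocal gives

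$$\mathsf E\{1/M\mid\xi,\zeta\}\le\frac1{(k-2)M_0}.$$

The variables $\gamma_i=\varphi_i/(\alpha_i^2+\delta^2\beta_i^2)^{1/2}$ are independent and standard normal. Define $Z$ and $\Gamma$ as in Lemma 2.2, and note that $M_0\ge Z$. By (4.5), the covariance of $\varphi_i$ with $\alpha_ip_i\xi_i+\beta_ip_i'\zeta_i$ is $r_i+\delta(1-r_i)$. Gaussian conditioning yields

$$0\le\mathsf E\{A\mid\gamma\}=\sum_i\big(r_i+\delta(1-r_i)\big)\gamma_i^2\le Z+\delta\Gamma,$$

$$\operatorname{Var}\{A\mid\gamma\}\le\sum_i\varphi_i^2\big(\alpha_i^2p_i^2+\beta_i^2p_i'^2\big)\le M_0.$$

By Lemma 2.2 and the choice of $j$,

$$(k-2)\,\mathsf ER\le1+\mathsf E\frac{(Z+\delta\Gamma)^2}Z\le1+j+2\delta k+\frac{\delta^2k^2}{j-2}\le4+4\delta k.$$

This is (4.3). □

## 5. THE SWITCHING CONTROL

We first let the controller know an approximate covariance. Gaussian inputs are not needed at this stage.

**Assumption A.** The inputs are independent, identically distributed and almost surely nonzero. The controller knows numbers $\chi\ge1$, $\mu\in(0,1]$ and a matrix $G\succeq I/\chi$ with $\|G\|=1$, such that $\theta=G^{-1/2}z/|G^{-1/2}z|$ satisfies (2.2).

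Let $e$ be a unit vector with $Ge=e$, and let $s>0$ be a parameter. For a vector $x\ne0$ and a matrix $Y$ with $n$ rows, define

$$a(x)=|e^{\mathrm T}x|+\frac{|x|}\chi,\qquad\psi(x)=\frac{|x|^{12}}{a(x)^{10}},\qquad F(Y)=\det(I+sY^{\mathrm T}Y). \tag{5.1}$$

Since $|x|/\chi\le a(x)\le2|x|$,

$$2^{-10}|d|^2\le\psi(G^{-1/2}d)\le\chi^{11}|d|^2. \tag{5.2}$$

The control works on one error vector $d$ at a time and tries to decrease $F(Y)\psi(G^{-1/2}d)$, where the columns of $Y$ are the other error vectors. The factor $\psi$ penalizes both the size of $d$ and its deviation from the most strongly excited direction. The factor $F$ accounts for the damage done to $Y$.

Given $d\ne0$ and $Y$, put $x=G^{-1/2}d$ and $\hat x=x/|x|$. Choose the sign of $e$ so that $\alpha=e^{\mathrm T}\hat x\ge0$. Define

$$h=\frac{Gx}{|Gx|},\qquad\varrho=\frac{a(x)}{|Gx|},\qquad q=2\Big(\alpha+\frac1\chi\Big)\hat x-10(e-\alpha\hat x),$$

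$$P=s\,G^{1/2}Y(I+sY^{\mathrm T}Y)^{-1}Y^{\mathrm T}G^{1/2},\qquad B=2\varrho P+\tfrac12(hq^{\mathrm T}+qh^{\mathrm T}).$$

When the next input $z$ arrives, the gain is

$$\varkappa=\sigma\tau\varrho\,\theta^{\mathrm T}G\theta,\qquad\sigma=\operatorname{sign}(\theta^{\mathrm T}B\theta), \tag{5.3}$$

where $\operatorname{sign}0=1$ and $\tau>0$ is a constant. Let $d'$, $Y'$ be the images of $d$, $Y$ under $I-\varkappa zz^{\mathrm T}/|z|^2$, and put $x'=G^{-1/2}d'$.

**Lemma 5.1.** Let Assumption A hold. Put $\tau=c_1\mu^2$ and $\beta=\tau\mu/16$, where $c_1>0$ is a sufficiently small absolute constant. Then $|\varkappa|\le1/2$ for every $z\ne0$, and for all $d\ne0$, $Y$ and $s$,

$$\mathsf E\{F(Y')\psi(x')\}\le(1-\beta/n)\,F(Y)\psi(x), \tag{5.4}$$

$$\mathsf EF(Y')\le(1+1/n)\,F(Y). \tag{5.5}$$

**Proof.** Let $c_1\le1/22$. Both $|e^{\mathrm T}x|$ and $|x|/\chi$ are at most $|Gx|$, so $\varrho\le2$ and $|\varkappa|\le2\tau\le1/2$. Also $0\preceq P\preceq I$. The two terms of $q$ are orthogonal, whence $10\sqrt{1-\alpha^2}\le|q|\le11$.

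*1) The matrix $B$ is never small.* If $\alpha\ge1/2$, then $\hat x^{\mathrm T}h\ge\hat x^{\mathrm T}G\hat x\ge\alpha^2$ and $\hat x^{\mathrm T}q\ge2\alpha$. Thus $\hat x^{\mathrm T}B\hat x\ge2\alpha^3\ge1/4$. If $\alpha<1/2$, the second term of $B$ has norm at least $|q|/2\ge\frac52\sqrt3>4.3$, while the first has norm at most 4. In both cases

$$\|B\|\ge1/4. \tag{5.6}$$

Put

$$A_0=2\varrho\,\theta^{\mathrm T}P\theta,\qquad A_1=(\theta^{\mathrm T}h)(\theta^{\mathrm T}q),\qquad A_2=(\theta^{\mathrm T}h)^2.$$

Then $0\le A_0\le4$, $|A_1|\le11$, $A_2\le1$ and $A_0+A_1=\theta^{\mathrm T}B\theta$. From (2.2), (5.6) and the Cauchy–Schwarz inequality,

$$\mathsf E|A_0+A_1|\ge\frac\mu{4n},\qquad\mathsf E|A_1|\le\frac{11}{\mu n},\qquad\mathsf EA_2\le\frac1{\mu n}. \tag{5.7}$$

*2) The change of $\psi$.* Write $a=a(x)$. Since $z$ is parallel to $G^{1/2}\theta$,

$$x'=x-\varkappa\frac{\theta^{\mathrm T}Gx}{\theta^{\mathrm T}G\theta}\,\theta=x-\sigma\tau a\,(\theta^{\mathrm T}h)\,\theta.$$

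On the ball $|u-x|\le a/4$, which contains $x'$, consider

$$\tilde a(u)=e^{\mathrm T}u+|u|/\chi,\qquad\tilde\psi(u)=|u|^{12}/\tilde a(u)^{10}.$$

The ratios $|u|/|x|$ and $\tilde a(u)/a$ lie in $[\frac12,\frac32]$ on this ball. Hence $\tilde\psi$ is smooth there, and $\psi\le\tilde\psi$ with equality at $x$. Differentiation gives $\nabla\tilde\psi(x)=\psi(x)\,q/a$. Moreover $|u|\ge a/4$, $|\nabla\tilde a|\le2$ and $\|\nabla^2\tilde a\|\le1/|u|$, so $\|\nabla^2\tilde\psi\|\le C\psi(x)/a^2$ on the ball. By Taylor's formula,

$$\psi(x')/\psi(x)\le1-\sigma\tau A_1+C\tau^2A_2. \tag{5.8}$$

*3) The change of $F$.* We have

$$Y'^{\mathrm T}Y'=Y^{\mathrm T}Y-\varkappa(2-\varkappa)\,Y^{\mathrm T}zz^{\mathrm T}Y/|z|^2.$$

The determinant formula for a rank-one update gives

$$F(Y')/F(Y)=1-\sigma\tau(1-\varkappa/2)A_0\le1-\sigma\tau A_0+\tau^2A_0. \tag{5.9}$$

If $\sigma=1$, this ratio is at most 1. If $\sigma=-1$, then $A_0\le|A_1|$ and the ratio is at most $1+2\tau|A_1|$. Together with (5.7), this proves (5.5).

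*4) The product.* Multiplying (5.8) and (5.9), we get, with an absolute constant $C_1$,

$$\frac{F(Y')\psi(x')}{F(Y)\psi(x)}\le1-\tau|A_0+A_1|+C_1\tau^2(A_0+A_2).$$

Use $A_0\le|A_0+A_1|+|A_1|$ and take $c_1\le1/(192C_1)$. By (5.7), the mean value of the right side is at most

$$1-\frac{\tau\mu}{8n}+\frac{12C_1\tau^2}{\mu n}\le1-\frac{\tau\mu}{16n}.\qquad\square$$

We now define the *switching control* for an accuracy $\varepsilon\in(0,1/2]$. Put

$$K=(2\chi)^{11},\quad L=\Big\lceil\frac{2n}\beta\log(2K)\Big\rceil,\quad s=\frac4\varepsilon\exp\frac{2L}n,\quad J=\Big\lceil\frac{2n^2\log(1+s)}{\beta L}\Big\rceil. \tag{5.10}$$

The control runs in at most $J$ rounds of $L$ steps. At the starting time $t$ of a round it proceeds as follows.

1. If $\|D_t\|^2\le\varepsilon/2$, it stops, and all further gains are zero.
2. Otherwise it chooses, measurably, an orthogonal matrix $(v,V)$ whose first column $v$ is a leading right singular vector of $D_t$. In each of the next $L$ steps it applies (5.3) with $d=Dv$ and $Y=DV$, where $D$ is the current matrix (3.1).

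Since $|\varkappa_t|\le1/2$, the matrices $D_t$ are nonsingular, so $d\ne0$ throughout.

**Theorem 5.1.** Under Assumption A, the switching control is input-driven and gives $\mathsf E\|D_{JL}\|^2\le\varepsilon$, where

$$JL\le C\mu^{-6}n^2\log(\chi/\varepsilon). \tag{5.11}$$

**Proof.** The control uses only $G$, the matrices (3.1) and the current input, so it is input-driven.

Consider a round executed from time $t$, and put $\lambda=\|D_t\|^2$. Then $\lambda>\varepsilon/2$, so $s\lambda\ge2\exp(2L/n)$. The determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Hence

$$F(D)\le(1+s|Dv|^2)\,F(DV)$$

for every $D$. For $D=D_t$ equality holds, because $v$ is a singular vector. Iterating (5.4) and (5.5), and using (5.2), we obtain

$$\begin{aligned}\mathsf E\{F(D_{t+L})\mid z_1,\dots,z_t\}&\le F(D_tV)\big[\exp(L/n)+Ks\lambda\exp(-\beta L/n)\big]\\&\le F(D_t)\big[\tfrac12\exp(-L/n)+\tfrac12\exp(-\beta L/(2n))\big]\\&\le F(D_t)\exp(-\beta L/(2n)).\end{aligned}$$

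Let $\mathcal A$ be the event that all $J$ rounds are executed. Since $F(D_0)=(1+s)^n$, induction over the rounds gives

$$\mathsf E\{F(D_{JL})\mathbf 1_{\mathcal A}\}\le(1+s)^n\exp(-\beta JL/(2n))\le1.$$

Outside $\mathcal A$ we have $\|D_{JL}\|^2\le\varepsilon/2$, and always $\|D\|^2\le F(D)/s$. Thus $\mathsf E\|D_{JL}\|^2\le\varepsilon/2+1/s\le\varepsilon$.

Finally, $JL\le L+2n^2\beta^{-1}\log(1+s)$ and $\log(1+s)\le C\beta^{-1}\log(\chi/\varepsilon)$. As $\beta=c_1\mu^3/16$, this yields (5.11). □

For gaussian inputs the matrix $G$ can be learnt from the inputs themselves. This leads to the main result.

**Theorem 5.2.** Assume the model of Section 2, and let $\chi\ge1$, $0<\varepsilon\le1/2$.

1) There is an input-driven control with $|\varkappa_t|\le1/2$, depending only on $n,\chi,\varepsilon$, which gives $\mathsf E\|D_t\|^2\le\varepsilon$ at a fixed time $t\le Cn^2\log(\chi/\varepsilon)$ for every $H$ with spread at most $\chi$.

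2) The quantity $T=T(n,\chi,\varepsilon)$ satisfies (1.1).

3) There is an input-driven control with $|\varkappa_t|\le1/2$, depending only on $n$, such that for every positive definite $H$

$$\limsup_{t\to\infty}\frac1t\log S_t\le-\frac c{n^2}. \tag{5.12}$$

**Proof.** 1) Let $T_0$ be the length $JL$ of the switching control for $\mu=1/7$, spread bound $4\chi$ and accuracy $\varepsilon/2$. By (5.10), $T_0\ge n$ and $T_0\ge\log(4/\varepsilon)$. Use zero gain for the first $N=256T_0$ steps, and form $\hat H=N^{-1}\sum_{t\le N}z_tz_t^{\mathrm T}$. If $\hat H$ has spread at most $4\chi$, run the switching control with $G=\hat H/\|\hat H\|$. Otherwise keep the gain zero.

By [11, Theorem II.13], all singular values of an $N\times n$ standard gaussian matrix, $N\ge n$, lie within $\sqrt n+u$ of $\sqrt N$ with probability at least $1-2\exp(-u^2/2)$. Taking $u=\sqrt N/8$, we find that

$$\tfrac12H\preceq\hat H\preceq2H$$

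except on an event of probability at most $2\exp(-2T_0)$.

When these inequalities hold, $\hat H$ has spread at most $4\chi$, and Lemma 2.1 verifies Assumption A for the subsequent inputs. The conditional mean of $\|D_{N+T_0}\|^2$ is then at most $\varepsilon/2$. On the exceptional event we still have $\|D_{N+T_0}\|^2\le(3/2)^{2T_0}\le\exp T_0$. That event therefore contributes at most $2\exp(-T_0)\le\varepsilon/2$.

2) The upper bounds follow from 1) and Lemma 3.1. The lower bound follows from Theorem 4.1 if $n\ge16$ and $\chi\ge2$. In the remaining cases $\min\{n,\chi\}\le16$, and it follows from Lemma 3.1 with $H=I$.

3) Divide time into blocks. In block $i$ start the control of 1) afresh, with $\chi=1/\varepsilon=2^i$. After padding with zero gains, this block has length $mi$, where $m\le Cn^2$ is a fixed integer. The matrix products over different blocks are independent. For all sufficiently large $i$, depending on $H$, the $i$-th product has mean squared norm at most $2^{-i}$. For $t$ in block $i+1$ we thus have

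$$\log S_t\le C_H-\tfrac12i(i+1)\log2+m(i+1),$$

where $C_H$ does not depend on $t$. Since $t\sim mi^2/2$, the upper limit in (5.12) is at most $-(\log2)/m$. □

By Theorem 4.1 with $\chi=n$, the order $n^{-2}$ in (5.12) cannot be improved. The comparison with momentum changes at $\chi\approx n^2$. For $\chi\gg n^2$ the time constant in (5.12) is smaller than the bound $O(n\sqrt\chi)$ of [5]. For $1\ll\chi\ll n^2$ no input-driven gain attains that bound in the worst case.

The logarithmic dependence on $\chi$ in Theorem 5.2 is impossible with gains confined to the usual interval $[0,2]$. To see this, let $n\ge4$ and $H=\operatorname{diag}(1,\dots,1,1/\chi)$, and let $d_0$ be the last unit vector. Such gains keep $|d_t|\le1$. A step then changes the last coordinate of the error by at most $2|z_t^{\mathrm T}d_0|/|z_t|$, whose mean is at most $2/\sqrt{(n-3)\chi}$. Hence $S_t\le1/4$ requires $t\ge\frac14\sqrt{(n-3)\chi}$. The control (5.3) avoids this obstacle by using small negative gains.

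## 6. SOME GENERALISATIONS

**1) Other input distributions.** Let $z=Qg$ with a known nonsingular $Q$. Let the coordinates of $g$ be i.i.d., symmetric, bounded and almost surely nonzero, with unit variance and $\operatorname{Var}(g_1^2)>0$. Of the distributions in [1, Section 6], this includes the uniform one but not the binary one. Then Theorem 5.1 applies with $G=QQ^{\mathrm T}/\|Q\|^2$, and $\mu$ depends only on the law of $g_1$.

Indeed, $\theta$ is a fixed orthogonal image of $g/|g|$, so $\mathsf E\{\theta\theta^{\mathrm T}\}=I/n$. For $X=g^{\mathrm T}Bg$ we have

$$\mathsf EX^2=(\operatorname{tr}B)^2+\operatorname{Var}(g_1^2)\sum_iB_{ii}^2+2\sum_{i\ne l}B_{il}^2.$$

The Hanson–Wright inequality [12] gives $\mathsf E(X-\operatorname{tr}B)^4\le C'(\operatorname{tr}B^2)^2$, and hence $\mathsf EX^4\le C''(\mathsf EX^2)^2$. The constants depend only on the law of $g_1$. By Hölder's inequality, $\mathsf E|X|\ge(\mathsf EX^2/C'')^{1/2}$, which is at least a constant multiple of $\|B\|$. Since $|g|^2/n$ is bounded, (2.2) follows.

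**2) Noise.** Add to the outputs a zero-mean noise of finite variance, independent of the inputs. Under an input-driven control, the error is $D_td_0$ plus a term which does not depend on $d_0$ and has zero mean given the inputs. The lower bounds therefore remain valid. The upper bounds describe how fast the initial error is forgotten. They give no estimate of the noise term.

**3) Inputs known in advance.** For a prepared test signal the gains may also depend on future inputs. Exact identification then becomes possible, and its duration is again quadratic in $n$.

**Theorem 6.1.** For Lebesgue almost every sequence $z_1,\dots,z_t$ in $\mathbb R^n$, real gains with $D_t=0$ exist if and only if $t\ge n(n+1)/2$.

**Proof.** Write the factors of (3.1) as $I-\lambda_iz_iz_i^{\mathrm T}$.

*Sufficiency.* Suppose that the range of the current product lies in a subspace $U$ of codimension $l<n$, determined by the inputs already used. Relabel the next $l+1$ inputs as $z_1,\dots,z_{l+1}$. For almost all of them, $z_1,\dots,z_l$ span a complement of $U$. There are then unique numbers $c_1,\dots,c_l$ such that $w_1\in U$, where

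$$w_i=z_{l+1}+\sum_{p=i}^lc_pz_p,\qquad i=1,\dots,l+1.$$

For $i\le l$, the number $z_i^{\mathrm T}w_i$ is a rational function of these inputs. It is not identically zero, since $z_{l+1}\in U$ gives $w_i=z_{l+1}$. Hence it is nonzero almost everywhere.

The choice $\lambda_i=c_i/(z_i^{\mathrm T}w_i)$ maps $w_i$ to $w_{i+1}$. The choice $\lambda_{l+1}=1/|z_{l+1}|^2$ then annihilates $w_{l+1}=z_{l+1}\ne0$. So a nonzero vector of $U$ is annihilated, and the image of $U$ has codimension at least $l+1$. The stages $l=0,\dots,n-1$ take $n(n+1)/2$ steps in total, and Fubini's theorem completes the argument.

*Necessity.* Consider the semialgebraic set of all $(z_i,\lambda_i)_{i\le t}\in\mathbb R^{t(n+1)}$ with $D_t=0$. A step lowers the rank by at most one. A drop from rank $r$ at step $i$ requires that $z_i$ lie in the range of $D_{i-1}$ and that $\lambda_i|z_i|^2=1$. Given the earlier steps, this confines $(z_i,\lambda_i)$ to a set of dimension $r$.

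Split the set into finitely many pieces according to the times of the $n$ drops. Each piece has dimension at most

$$t(n+1)-\sum_{r=1}^n(n+1-r)=tn+t-\frac{n(n+1)}2.$$

For $t<n(n+1)/2$ this is less than $tn$. Projection does not increase semialgebraic dimension [13], so the corresponding input sequences form a null set. □

## 7. CONCLUSION

For a noise-free system with i.i.d. gaussian inputs, a scalar gain computed from the inputs alone gives an asymptotic time constant bounded independently of the eigenvalue spread. The best worst-case time constant has order $n\min\{n,\chi\}$. The constant control, which is exactly optimal in the white case of [1], thus remains optimal in order until the spread reaches the dimension.

For $\chi>n$ and $\varepsilon>1/\chi$, the upper bound in (1.1) contains a term $n^2\log\chi$ that the lower bound does not match. The constants of the switching control are large, and the controller stores $n\times n$ matrices, so no computational advantage over recursive least squares is claimed. Whether a controller with much less memory can reach the same rate is left open.
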